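# Greedy Routing Reachability Games: A Short Proof via Peeling

Claude

*Autonomous unpublished manuscript*

## Abstract

In the greedy routing reachability game of Lenzner and Machaira, agents at points of a metric space buy as few undirected edges as possible, subject to reaching all other agents by greedy routing. The main theorem on this game says that, in Euclidean space of fixed dimension $D$, a 2-approximate Nash equilibrium with at most $2-1/K(D)$ times the optimal number of edges can be computed in polynomial time. Here $K(D)$ is the kissing number. In the plane, the same holds for an equilibrium with additive error 2 and at most 1.8 times the optimal number of edges.

We give a short proof of this theorem and lower the constant 1.8 in it to $12/7$. Edges are handed out by peeling: in each round, one agent takes all of its unassigned edges. If no agent is willing to do so, a degree count yields a sparser network. The same lemmas reprove the known upper bounds on the price of anarchy and the approximate stability of social optima under a suitable edge ownership.

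## 1 Introduction

Greedy routing moves a packet to a neighbor that is strictly closer to its destination. The rule needs no routing tables, but it works only if a suitable neighbor is always available. Networks with this property are called *navigable*. When the nodes pay for their own links, two questions arise: how many links will be built, and can their cost be assigned so that no node gains much by rewiring?

Lenzner and Machaira [12] posed these questions as a network creation game. Undirected links are the hard case, since a link helps both endpoints and only one of them pays. Their main result is an efficient construction, in Euclidean space of fixed dimension, of networks that are both nearly optimal and nearly stable. Its proof classifies edges by the endpoints that need them, derives a budget for each agent, and orients the network with a flow computation.

We show that the classification, the budgets and the flow can all be dropped. It is enough to find one agent who is willing to pay for all of its unassigned edges, and to repeat.

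### 1.1 Model and Preliminaries

The agents are a set $\mathcal P$ of $n\ge2$ distinct points with a metric $d$. A *network* is a set of undirected edges on $\mathcal P$. A *strategy* $S_u$ of agent $u$ is a set of edges incident to $u$, and a profile $\mathbf s=(S_u)_{u\in\mathcal P}$ creates the network $\bigcup_u S_u$.

A path ending in $t$ is *greedy* if each of its steps strictly decreases the distance to $t$. An agent is *greedy connected* if it has a greedy path to every other agent, and a network is *navigable* if all agents are greedy connected. The *cost* of $u$ is $|S_u|$ if $u$ is greedy connected, and $\infty$ otherwise. The *social cost* is the sum of all costs. Its minimum, $\mathrm{OPT}$, is the least number of edges in a navigable network. A navigable network with $\mathrm{OPT}$ edges is a *social optimum* (SO).

A *best response* of $u$ minimizes its cost when the other strategies are fixed. Let $c_u$ be the cost of $u$ in a profile, and let $b_u$ be the cost of a best response. The profile is

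- a *Nash equilibrium* (NE) if $c_u=b_u$ for all $u$;
- a *2-NE* if $c_u\le 2b_u$ for all $u$;
- a *+2-NE* if $c_u\le b_u+2$ for all $u$.

The *price of anarchy* (PoA) is the worst ratio between the social cost of a NE and $\mathrm{OPT}$.

An *ownership* of a network $E$ is a profile whose strategies partition $E$. Every NE is an ownership of a navigable network: an agent can avoid infinite cost by buying all of its incident edges, and it gains by dropping an edge that the other endpoint also buys.

The *nearest neighbor graph* $N$ joins every point to all of its nearest neighbors. It has no isolated point, so $n\le 2|N|$. The *kissing number* $K(D)$ is the largest number of nonzero vectors in $\mathbb R^D$ with pairwise angles of at least $60^\circ$. In particular, $K(2)=6$.

For a finite nonempty set $U\subseteq\mathbb R^2$, the *Voronoi cell* of $u\in U$ is the set of all $x\in\mathbb R^2$ with $d(x,u)\le d(x,v)$ for every $v\in U$. The *Delaunay graph* $\mathrm{Del}(U)$ joins two points whose cells share a segment of positive length. We use two textbook facts [3, Chapters 7 and 9], neither of which requires general position.

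- **(D1)** $\mathrm{Del}(U)$ is planar, so it has fewer than $3|U|$ edges. It can be computed in polynomial time.
- **(D2)** The cell of $u$ is the intersection of the half-planes $\{x: d(x,u)\le d(x,w)\}$ over the neighbors $w$ of $u$ in $\mathrm{Del}(U)$. These are the half-planes defined by the sides of the cell.

In statements about running time, coordinates are rational and $D$ is a constant. The algorithm of [12] also treats $D$ as a constant.

### 1.2 Related Work

Network creation games in which agents buy undirected edges were studied by Fabrikant et al. [8]. Gulyás et al. [9] and Berger et al. [4] considered greedy routing in games with directed edges. Directed navigability amounts to one set cover problem per node, a view that underlies the algorithms of Conway et al. [7] and Khanna et al. [11]. Our Lemma 1 uses the same view.

The geometric tools we need are classical. Lemma 2 combines the $60^\circ$ argument of Clarkson [6] with the neighbor selection rule of Arya and Mount [2]. Lemma 3 is the Voronoi argument by which Bose and Morin [5] showed that greedy routing works on Delaunay triangulations. That navigable networks contain $N$ is also known [14].

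The closest work is that of Lenzner and Machaira [12], which contains the only earlier proof of the main theorem that we know of. We take three ideas from it:

- bounding $\mathrm{OPT}$ by double counting the edges outside $N$;
- sparsifying a network by exchanging edges for best responses or for Delaunay edges;
- restarting after each such improvement.

Anshelevich et al. [1] had earlier used the scheme of either paying for a network or improving it, in a different game. Our peeling is modeled on the smallest-last ordering of Matula and Beck [13], with a different test for removing a vertex.

### 1.3 Our Contribution

We prove the main theorem of [12], Theorem 9 there, with $12/7$ in place of its planar constant $1.8$.

**Main Theorem.** *Fix $D\ge1$ and let $\mathcal P\subseteq\mathbb R^D$.*

1. *A 2-NE with at most $\left(2-\frac1{K(D)}\right)\mathrm{OPT}$ edges can be computed in polynomial time.*
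2. *If $D=2$, then a +2-NE with at most $\frac{12}{7}\mathrm{OPT}$ edges can be computed in polynomial time. So can a possibly different profile that is a 2-NE and obeys the same bound.*

The new step is Lemma 5. In [12], an agent's best response is evaluated for a *critical incident set*. It must then be related to the edges that the agent finally receives, through single and double edges, budgets $\alpha(u)$, and Hakimi's orientation theorem [10]. In our procedure, an agent receives exactly the set for which its best response was evaluated. Stability therefore holds by construction, and progress follows because degrees sum to twice the number of edges.

We also replace the cone analysis of the components of $N$ in [12, Lemma 6] by a bound for a single agent. Along the way we obtain the upper bounds on the PoA (Theorem 1) and the approximate stability of social optima (Theorem 2), both from [12]. No result of [12] is used in our proofs.

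## 2 Properties for Greedy Routing

**General Metrics.** We first express navigability and best responses through one local quantity.

**Definition 1.** A network $B$ *serves* agent $u$ if for every $t\in\mathcal P\setminus\{u\}$ there is an edge $\{u,v\}\in B$ with $d(v,t)<d(u,t)$. Let $R_u(B)$ be a smallest set of edges incident to $u$ such that $B\cup R_u(B)$ serves $u$, and let $r_u(B)=|R_u(B)|$. The *completion* of $B$ is
$$B^+=B\cup\bigcup_{u\in\mathcal P}R_u(B).$$

The set $R_u(B)$ exists, because the edges from $u$ to all other points serve $u$. The number $r_u(B)$ depends only on the edges of $B$ incident to $u$.

**Lemma 1.**

*(a) A network is navigable if and only if it serves every agent. In particular, every completion is navigable.*

*(b) In an ownership of a navigable network $E$, a best response of $u$ costs $r_u(E\setminus S_u)$.*

*(c) Every navigable network contains $N$.*

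*Proof.* (a) A greedy connected agent is served by the first edges of its greedy paths. Conversely, suppose that all agents are served. Then from any point other than $t$ we can step strictly closer to $t$. As $\mathcal P$ is finite, repeating this leads to $t$.

(b) Let $u$ switch to a strategy $S'$, creating $E'=(E\setminus S_u)\cup S'$. It suffices to show that $u$ is greedy connected in $E'$ if and only if $E'$ serves $u$. Necessity follows as in (a). For sufficiency, let $t\ne u$ and take $\{u,v\}\in E'$ with $d(v,t)<d(u,t)$. Continue with a greedy path from $v$ to $t$ in $E$, which is trivial if $v=t$. All points of this path are closer to $t$ than $u$ is. Hence the path avoids $u$ and lies in $E'$.

(c) If $v$ is a nearest neighbor of $u$, then the only point strictly closer to $u$ than $v$ is $u$ itself. So a network that serves $v$ contains $\{u,v\}$. ∎

**Euclidean Metrics.** Here the sets $R_u(B)$ have bounded size.

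**Lemma 2.** *In $\mathbb R^D$, every agent $u$ satisfies $r_u(B)\le K(D)$ for every network $B$, and $r_u(N)\le K(D)-1$. In the plane, $r_u(N)\le4$.*

*Proof.* Choose points $v_1,v_2,\dots$ as follows. Call $t\ne u$ *eligible* if $d(v_i,t)\ge d(u,t)$ for every $v_i$ chosen so far, and always choose an eligible point nearest to $u$. A chosen point stops being eligible, so the process ends with some points $v_1,\dots,v_k$. Since no eligible point remains, the $k$ edges $\{u,v_i\}$ serve $u$. Moreover, $\{u,v_1\}\in N$.

For $i<j$, put $a=d(u,v_i)$, $b=d(u,v_j)$ and $c=d(v_i,v_j)$. The point $v_j$ was eligible both before and after the choice of $v_i$, so $a\le b\le c$. Therefore
$$\cos\angle v_iuv_j=\frac{a^2+b^2-c^2}{2ab}\le\frac{a}{2b}\le\frac12 .$$
The angle is thus at least $60^\circ$, with equality only if $a=b$. This gives $k\le K(D)$ and the first two claims.

In the plane, $k\le5$ gives $r_u(N)\le4$. If $k=6$, then all angles between cyclically consecutive directions equal $60^\circ$. All six points are then as close to $u$ as $v_1$ is, so $r_u(N)=0$. ∎

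In the plane, any set of edges can be exchanged for the Delaunay graph of its endpoints.

**Lemma 3.** *Let $\mathcal P\subseteq\mathbb R^2$, let $E$ be navigable, and let $U$ be the set of endpoints of a nonempty set $F\subseteq E$. Then $(E\setminus F)\cup\mathrm{Del}(U)$ is navigable. In particular, $\mathrm{Del}(\mathcal P)$ is navigable.*

*Proof.* We check that every agent $u$ is served. For $t\neq u$, take $\{u,v\}\in E$ with $d(v,t)<d(u,t)$. If this edge is not in $F$, it is still present. Otherwise $u,v\in U$, so $t$ lies outside the Voronoi cell of $u$ with respect to $U$. By (D2), some neighbor $w$ of $u$ in $\mathrm{Del}(U)$ has $d(w,t)<d(u,t)$.

For the last claim, let $E=F$ be the complete graph. ∎

## 3 Greedy Routing: Undirected Edges

### 3.1 Price of Anarchy

Both the equilibria and the output of our algorithm will be compared with the number
$$M=|N|+\sum_{u\in\mathcal P}r_u(N).$$
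Lemma 2 and $n\le2|N|$ give
$$M\le(2K(D)-1)\,|N|\ \text{ in }\mathbb R^D,\qquad M\le 9\,|N|\ \text{ in }\mathbb R^2. \tag{1}$$

**Lemma 4.** *In any metric, if $m\le M$ and $m\le \lambda|N|$ for some $\lambda>0$, then $m\le\frac{2\lambda}{\lambda+1}\mathrm{OPT}$.*

*Proof.* A social optimum contains $N$ and serves every agent $u$. So it has at least $r_u(N)$ edges outside $N$ that are incident to $u$. Summing over $u$ gives $\sum_u r_u(N)\le2(\mathrm{OPT}-|N|)$. Hence
$$m+\frac m\lambda\le M+|N|\le2\,\mathrm{OPT}. \qquad∎$$

The following consequence is not needed for the Main Theorem. It recovers Theorem 3 and Corollary 4 of [12].

**Theorem 1.** *The PoA is at most $1.8$ in $\mathbb R^2$, at most $2-1/K(D)$ in $\mathbb R^D$, and at most $2-2/n$ in general metrics.*

*Proof.* Consider a NE with network $E$. Since $N\subseteq E$, adding $(S_u\cap N)\cup R_u(N)$ to $E\setminus S_u$ gives a network that serves $u$. By Lemma 1(b),
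$$|S_u|\le|S_u\cap N|+r_u(N).$$
Summing over $u$ yields $|E|\le M$. By (1), Lemma 4 applies to $m=|E|$ with $\lambda=9$ in the plane and with $\lambda=2K(D)-1$ in $\mathbb R^D$. In general it applies with $\lambda=n-1$, because $|E|\le\binom n2\le(n-1)|N|$. ∎

### 3.2 Approximate Nash Equilibria

Let $E$ be navigable, and let $F\subseteq E$ be a nonempty set of edges that have no owner yet. Write $U$ for the set of endpoints of $F$, and $F_u$ for the set of edges of $F$ incident to $u$. An agent $u\in U$ *accepts* if
$$
\begin{aligned}
|F_u|&\le 2\,r_u(E\setminus F) &&\text{(multiplicative rule)},\\
|F_u|&\le r_u(E\setminus F)+2 &&\text{(additive rule)}.
\end{aligned}
$$
One rule is fixed in advance. The multiplicative rule may be used in any metric, and the additive rule only in the Euclidean plane.

**Algorithm 1:** $\mathrm{Peel}(E)$

1. Set $F\gets E$, and set $S_u\gets\emptyset$ for all $u$.
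2. While $F\ne\emptyset$ and some $u\in U$ accepts, set $S_u\gets F_u$ and $F\gets F\setminus F_u$.
3. If $F=\emptyset$, return the profile $(S_u)_{u\in\mathcal P}$.
4. If the rule is additive and $|F|\ge3|U|$, return the network $(E\setminus F)\cup\mathrm{Del}(U)$.
5. Otherwise, return the network $(E\setminus F)^+$.

**Lemma 5.** *For navigable $E$, the loop of $\mathrm{Peel}(E)$ runs at most $n$ times. The output is either a navigable network with fewer edges than $E$, or an ownership of $E$. Such an ownership is a 2-NE under the multiplicative rule and a +2-NE under the additive rule.*

*Proof.* An agent chosen in Step 2 leaves $U$ for good, so it is chosen at most once.

Suppose that a profile is returned. It is an ownership of $E$, and agents that were never chosen have cost $0$. If $u$ was chosen, consider the set $F$ at that moment. The networks $E\setminus S_u$ and $E\setminus F$ have the same edges incident to $u$. By Lemma 1(b), a best response of $u$ in the final profile therefore costs $r_u(E\setminus F)$. So the inequality by which $u$ accepted is exactly its equilibrium condition.

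Now suppose that a network is returned, so $F\neq\emptyset$ and no agent accepts. The network of Step 4 is navigable by Lemma 3. It has fewer edges than $E$, since $|\mathrm{Del}(U)|<3|U|\le|F|$.

The network of Step 5 is navigable by Lemma 1(a). An agent outside $U$ loses no edge when $F$ is removed, so it has $r_u(E\setminus F)=0$. It thus remains to show that $\sum_{u\in U}r_u(E\setminus F)<|F|$. Under the multiplicative rule,
$$\sum_{u\in U}r_u(E\setminus F)<\frac12\sum_{u\in U}|F_u|=|F|.$$
Under the additive rule, Step 5 is reached only if $|F|<3|U|$, and then
$$\sum_{u\in U}r_u(E\setminus F)\le\sum_{u\in U}\bigl(|F_u|-3\bigr)=2|F|-3|U|<|F|. \qquad∎$$

A social optimum cannot be replaced by a navigable network with fewer edges. So Lemma 5 immediately gives Theorems 6 and 7 of [12].

**Theorem 2.** *In any metric, every SO has an ownership that is a 2-NE. In the Euclidean plane, every SO also has an ownership that is a +2-NE.*

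### 3.3 Computational Complexity

It remains to start the peeling from a sparse network.

*Proof of the Main Theorem.* Let $E$ be the completion $N^+$, which is navigable and has at most $M$ edges. If $D=2$ and the navigable network $\mathrm{Del}(\mathcal P)$ has fewer edges, start with that network instead. Choose the multiplicative rule for a 2-NE, or the additive rule for a +2-NE. As long as $\mathrm{Peel}(E)$ returns a network, replace $E$ by this network and repeat.

*Stability.* By Lemma 5, the network stays navigable and loses an edge with every replacement. After at most $\binom n2$ replacements, we therefore obtain an equilibrium of the required kind.

*Running time.* By Lemma 2, each set $R_u(B)$ can be found by trying all sets of at most $K(D)$ edges incident to $u$. This takes polynomial time for fixed $D$. Each call of $\mathrm{Peel}$ computes $O(n^2)$ such sets and at most one Delaunay graph.

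*Number of edges.* The final number $m$ of edges is at most the initial one, so $m\le M$. By (1), Lemma 4 applies with $\lambda=2K(D)-1$ and gives
$$m\le\Bigl(2-\frac1{K(D)}\Bigr)\mathrm{OPT}.$$
In the plane we also have $m\le|\mathrm{Del}(\mathcal P)|<3n\le6|N|$. Lemma 4 with $\lambda=6$ then gives $m\le\frac{12}{7}\mathrm{OPT}$. ∎

## 4 Conclusion

Sparse approximate equilibria of the undirected game come from a single alternative: either some agent is willing to pay for all of its unassigned edges, or the network can be made sparser. Geometry enters only through the $60^\circ$ bound and the Delaunay graph.

Our argument does not decide whether exact equilibria always exist, which is left open in [12]. It also does not close the gap between the lower bound of $1.75$ in [12] and the upper bound of $1.8$ on the planar PoA. The ratio $12/7$ applies to the networks that we compute, not to arbitrary equilibria.
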